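# On the Supremum of Multiple Stochastic Integrals over Classes of Functions with Small Sections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu_n=\sqrt n(\bar\mu_n-\mu)$, where $\bar\mu_n$ is the empirical measure of $n$ independent, $\mu$ distributed random variables. We study the integrals

$$J_n(h)=\int\cdots\int h(u_1,\dots,u_s)\,\mu_n(du_1)\dots\mu_n(du_s),\qquad s\ge2,$$

where $h$ runs through a countable class of functions bounded by 1. Uniform polynomial covering bounds are assumed only for the one-dimensional sections of the class. We prove that $\sup_h|J_n(h)|$ satisfies a tail bound $C\exp\{-\alpha x^{2/s}\}$ above a threshold of order $n^{s/2-1}\log n$, and that this order is best possible for every $s$. Hence the corresponding von Mises statistics are uniformly linear up to an error $O(\log n/n)$. For double integrals over a class of domains we obtain an alternative. In the worst case over $\mu$ and over integrands bounded by 1, the expected supremum is $O(\log n)$ if the sections have bounded Vapnik–Červonenkis dimension, and at least $c\sqrt n$ otherwise. For $s\ge3$ the threshold is bounded if the covering bounds hold for the $(s-1)$-dimensional sections.

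*Key words and phrases.* Multiple stochastic integrals, $U$-processes, Vapnik–Červonenkis classes, mutual information.

## 1. Introduction

In this paper we ask over which classes of functions the multiple integrals with respect to a standardized empirical measure can be bounded simultaneously. We show that it is enough to control the class along the lines parallel to the coordinate axes. Under this condition we find the exact worst-case order of the supremum as a function of the sample size.

The question comes from non-parametric estimation. When an estimator is expanded around the true distribution, the error of its linear approximation consists of multiple integrals, and the double integral is the leading one. This error has to be bounded uniformly in a parameter. So one wants to know how large the parameter set may be before the linear approximation breaks down.

Let $\xi_1,\dots,\xi_n$, $n\ge2$, be independent random variables with distribution $\mu$ on a separable metric space $X$. Let $\bar\mu_n$ be their empirical measure, and put $\mu_n=\sqrt n(\bar\mu_n-\mu)$. For a bounded measurable function $h$ on $X^s$ write

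$$J_n(h)=\int_X\cdots\int_X h(u_1,\dots,u_s)\,\mu_n(du_1)\dots\mu_n(du_s).$$

Our starting point is the following result of Major and Rejtő [mr], which extends that of paper [m1].

**Theorem A.** *Let $X_t$, $0\le t\le1$, be measurable sets increasing from $\emptyset$ to $X$, with $\mu(X_t)=t$. Let $f$ be measurable, $|f|\le1$, and let $f$ vanish whenever two of its arguments agree. Then for all $x>0$ the class $\mathcal H=\{f\mathbf 1_{X_t\times X^{s-1}}\colon 0\le t\le1\}$ satisfies*

$$P\Big(\sup_{h\in\mathcal H}|J_n(h)|\ge x\Big)\le C\exp\{-\alpha x^{2/s}\},\tag{1.1}$$

*where $C$ and $\alpha>0$ depend only on $s$.*

Major [m2] proved (1.1), for non-atomic $\mu$ and with the diagonals omitted, for all countable classes which are dense in the sense defined below. The constant $C$ then depends also on the covering bound. Earlier results for degenerate $U$-processes are due to Nolan and Pollard [np] and to Arcones and Giné [ag]; see [my] for recent work. The explicit bounds in these papers rest on the covering numbers of the whole class on $X^s$.

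**Definition of dense classes.** *A class of functions with values in $[-1,1]$ is* dense with exponent $L\ge1$ *if, for every finitely supported probability measure $\nu$ and every $0<\delta\le1$, it contains a $\delta$-net in $L_2(\nu)$ with at most $(2/\delta)^L$ elements.*

**Definition of classes with dense sections.** *Let $\mathcal H$ be a class of functions of $s$ variables. Give fixed values to all variables but one. The resulting class of functions of one variable is a* section *of $\mathcal H$. We say that $\mathcal H$ has* dense sections with exponent $L$ *if each of its sections is dense with exponent $L$.*

Such a class can be very far from dense. The indicators of the convex subsets of $\mathbb R^s$ are an example. So are the indicators of the sets $\bigcup_kA_k\times B_k$, where the $A_k$ are disjoint Euclidean balls, the $B_k$ are disjoint Euclidean balls, and the number of terms is arbitrary.

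To avoid questions of measurability, all classes on $X^s$ are assumed to be countable and to consist of measurable functions or sets. The letters $K_s,C_s,c_s,\alpha_s$ denote positive constants depending only on $s$. The main result is the following.

**Theorem 1.** *Let $s\ge2$, and let $\mathcal H$ have dense sections with exponent $L$. Then for every $\mu$, every $n\ge2$ and every $x>0$*

$$P\Big(\sup_{h\in\mathcal H}|J_n(h)|\ge K_sL^{3/2}n^{s/2-1}\log n+x\Big)\le C_s\exp\{-\alpha_sx^{2/s}\}.\tag{1.2}$$

The error of the linear approximation of the von Mises statistic with kernel $h$ is

$$R_n(h)=\int h\,d\bar\mu_n^{\,s}-\int h\,d\mu^s-\frac1{\sqrt n}\sum_{r=1}^s\int h\,d(\mu^{r-1}\times\mu_n\times\mu^{s-r}).$$

For $s=2$ we have $nR_n(h)=J_n(h)$. For $s\ge3$ the powers of $n$ in (1.2) are exactly cancelled by the normalization of the higher order terms of $R_n$.

**Corollary.** *Under the conditions of Theorem 1*

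$$P\Big(n\sup_{h\in\mathcal H}|R_n(h)|\ge K_sL^{3/2}\log n+x\Big)\le C_se^{-\alpha_sx}.\tag{1.3}$$

The same estimate holds for $U$-statistics, since they differ from the von Mises statistics by at most $s^2/n$.

Let us return to the situation of Theorem A, where one bounded function is integrated over a varying domain. Here the condition on the sections is also necessary.

**Definition of the section dimension.** *The* section dimension $d(\mathcal C)$ *of a class $\mathcal C$ of subsets of $X^s$ is the supremum of the cardinalities of those sets which are shattered by $\mathcal C$ and whose points agree in all coordinates but one.*

This notion goes back to Livni and Mansour [lm]; see also Coregliano and Malliaris [cm] and Holzman, Moran and Shlimovich [hms]. They show that it governs the uniform law of large numbers for product measures. The known bound on $\sup_C|\bar\mu_n^{\,s}(C)-\mu^s(C)|$ is of order $n^{-1/2}$ (see [hms]). It does not separate the linear term from the remainder, and for the double integral it yields only $O(\sqrt n)$. Put

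$$r_n(\mathcal C)=\sup_\mu\ \sup_{|f|\le1}\ E\sup_{C\in\mathcal C}n|R_n(f\mathbf 1_C)|.$$

For $s=2$ this is the worst-case expectation of $\sup_C|\iint_Cf\,d\mu_n\,d\mu_n|$.

**Theorem 2.** *Let $s\ge2$, and let $\mathcal C$ be a class of subsets of $X^s$.*

*(i) If $d=d(\mathcal C)<\infty$, then for every measurable $f$ with $|f|\le1$ relations (1.2) and (1.3) hold for $\mathcal H=\{f\mathbf 1_C\colon C\in\mathcal C\}$ with $L=4(d+1)$. In particular, $r_n(\mathcal C)\le K_s(d+1)^{3/2}\log n$.*

*(ii) If $d(\mathcal C)=\infty$, then $r_n(\mathcal C)\ge c_s\sqrt n$ for all $n\ge2$.*

Thus no class of domains has a rate strictly between $\log n$ and $\sqrt n$. If the linearization error is $o(n^{-1/2})$ uniformly in $\mu$ and $f$, then it is automatically $O(\log n/n)$, with exponential tails. The next result shows that the threshold in Theorem 1 is sharp, including the logarithm.

**Theorem 3.** *Let $s\ge2$ and $d\ge3$. There is a class $\mathcal C$ of finite subsets of $\mathbb N^s$, all disjoint from the diagonals, with $d(\mathcal C)\le d$ and the following property. For every $n\ge n_0(s,d)$ there is a distribution $\mu$ such that with probability one*

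$$\sup_{C\in\mathcal C}|J_n(\mathbf 1_C)|\ge c_s\,d\,n^{s/2-1}\log n .$$

For $s=2$ the condition of Theorem 1 says that the class becomes dense when one variable is fixed. For $s\ge3$ this stronger condition gives the inequality of Theorem A itself.

**Theorem 4.** *Let $s\ge3$. Suppose that every class of functions on $X^{s-1}$ obtained from $\mathcal H$ by fixing one variable is dense with exponent $L$. Then (1.1) holds for all $\mu$, $n$ and $x>0$, with $C$ and $\alpha$ depending only on $s$ and $L$.*

*Remark:* The functions in our results need not vanish on the diagonals, and $\mu$ may have atoms. We have not determined the best dependence of the threshold (1.2) on $L$. By Theorem 3 it lies between $L$ and $L^{3/2}$.

There are three further sections. In Section 2 we bound the supremum of a bilinear form in random signs, which is the main step. Section 3 deduces Theorem 1 and its Corollary from this bound. The remaining theorems are proved in Section 4.

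## 2. Proof of some auxiliary Lemmas

Put $[n]=\{1,\dots,n\}$. In this section $\mathcal M$ is a class of $n\times n$ matrices, regarded as functions on $[n]^2$, which has dense sections with exponent $L$. The vectors $\varepsilon$ and $\eta$ are independent and uniformly distributed on $\{-1,1\}^n$. We write $|v|$ for the Euclidean norm, $\|V\|_p=(E|V|^p)^{1/p}$, and $\|\Sigma\|$ for the operator norm of a matrix. The letter $K$ denotes absolute constants, which may change from line to line.

We want to bound $\varepsilon^TM\eta$ uniformly in $M$. From $m$ randomly chosen columns of $M$ every row can be predicted with mean square error of order $1/m$, and these columns have entropy at most of order $m\log n$. Ordinary chaining along $m=2^k$ therefore costs $n\log n$ at each of $\log n$ levels. Two observations remove the extra logarithm. The prediction errors at different levels are almost orthogonal. Moreover, we need pay only for the information which two independent samples of columns have in common, and these informations form a telescoping sum.

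The prediction rule below is that of Haussler, Littlestone and Warmuth [hlw]. It was adapted to real valued functions by Bartlett and Long [bl]. The use of mutual information to bound a maximum comes from [rz], and its combination with chaining from [aav] and [ztl].

First we discretize the rows and the columns simultaneously.

**Lemma 1.** *There is a finite class $\mathcal M'$ of matrices with the following properties. Every matrix of either class $\mathcal M$, $\mathcal M'$ is entrywise within $1/n$ of a matrix of the other. Each row and each column takes at most $e^\Lambda$ values on $\mathcal M'$, where $\Lambda=KL\log n$.*

*Proof.* Put $N=n^2+1$ and $\delta=1/(3nN)$. Consider the grids $\Gamma_l=(\mathbb Z+l/N)/n$, $0\le l<N$. A real number is within $\delta$ of at most one of them. So for each $M\in\mathcal M$ there is an $l$ such that all $n^2$ entries of $M$ are farther than $\delta$ from $\Gamma_l$. Round the entries down to this grid, and let $\mathcal M'$ consist of the resulting matrices.

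A $\delta/\sqrt n$-net for the uniform measure on $[n]$ is a $\delta$-net in the maximum norm. A rounded row or column is determined by $l$ and by the nearest element of such a net of the corresponding section. Hence it has at most $N(2\sqrt n/\delta)^L$ possible values. $\square$

In the sequel $j_1,j_2,\dots$ are independent, uniformly distributed on $[n]$, and independent of the signs. We put $\kappa=\lceil\log_2n\rceil$ and $m_k=5\cdot2^k$.

**Lemma 2.** *Let $n\ge4$, and let $\mathcal A$ be the set of values of the $i$-th row on $\mathcal M'$. There are $\mathbb R^n$ valued maps $T_k$, $0\le k\le\kappa$, depending only on $\mathcal A$, with the following property. For $v\in\mathcal A$ put*

$$e_k=v-T_k\big((j_l,v_{j_l}),\ l\le m_k\big),\qquad \Sigma_v=vv^T+\sum_{k=0}^\kappa2^kE\,e_ke_k^T .$$

*Then*

$$\operatorname{tr}\Sigma_v\le KLn\log n,\qquad\|\Sigma_v\|\le KLn.\tag{2.1}$$

*Proof.* We first predict on which side of a given level a coordinate lies, then combine the levels, and finally estimate $\Sigma_v$.

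Note that $\mathcal A\subset[-2,2]^n$. Let $t$ run through those of the numbers $1,\frac12,\frac14,\dots$ which are at least $4/n$, and let $a\in t\mathbb Z\cap[-2,2)$. Define the label of $v$ at $j$ as 1 if $v_j\ge a+t$, and as 0 if $v_j\le a$. Otherwise the label is undefined.

Suppose that all $2^D$ labelings of some $D$ indices occur in $\mathcal A$. Then the $i$-th rows of $\mathcal M$ include $2^D$ vectors which differ by at least $t-2/n\ge t/2$ wherever the labelings differ. Let $\nu$ be uniform on these indices. If two of the vectors lie in one $L_2(\nu)$ ball of radius $t/8$, their labelings differ in at most $D/4$ places. By Hoeffding's inequality such a ball contains at most $2^De^{-D/8}$ of the vectors. Hence $e^{D/8}\le(16/t)^L$, that is,

$$D\le D_t=8L\log(16/t).$$

We use the following fact from [hlw] and [ha]. If $\mathcal V\subset\{0,1\}^S$ has Vapnik–Červonenkis dimension at most $D$, then the edges of the cube with both ends in $\mathcal V$ can be oriented so that every out-degree is at most $D$. For $S\subset[n]$ let $\mathcal V_S$ consist of the labelings of $S$ by those elements of $\mathcal A$ whose labels are defined on all of $S$. Fix such an orientation of each $\mathcal V_S$.

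Suppose that $v$ is observed at $j_1,\dots,j_m$ and its label at $j$ has to be guessed. If $j$ is a sample index, there is nothing to do. Otherwise let $S$ consist of $j$ and of the sample indices with a defined label. At most two elements of $\mathcal V_S$ agree with the observed labels. If there is one, use it. If there are two, use the head of the edge between them. If there is none, guess 0.

We speak of a *mistake* if the label of $v$ at $j$ is defined and the guess differs from it. Fix $m+1$ indices, and guess the label of each from the other $m$. All guesses at defined labels which use a set $S$ use the same one, and different mistakes correspond to different edges leaving the true labeling. So there are at most $D_t$ mistakes. By exchangeability, the expected number of mistakes among all $j\in[n]$ is at most $\beta=nD_t/m$.

Take $m=2^k$, apply this rule to five independent samples, and follow the majority. The resulting set of mistakes is contained in the union of any three of the five sets of mistakes. Its size is therefore at most three times the median of their sizes. The median exceeds $x\beta$ with probability at most $10x^{-3}$, so its second moment is at most $K\beta^2$. Let $F_{t,k}$ be the union, over the $4/t$ values of $a$, of the sets of mistakes of the majority. Then

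$$\|\#F_{t,k}\|_2\le Kb_t2^{-k},\qquad b_t=\frac{Ln\log(16/t)}t .\tag{2.2}$$

Now fix $j$ and $k$. Let $z_t$ equal $-2$ plus $t$ times the number of levels $a$ with guess 1. If $j\notin F_{t,k}$, this number lies between $\lfloor(v_j+2)/t\rfloor$ and $\lceil(v_j+2)/t\rceil$, so $|z_t-v_j|\le t$. Put $w_2=0$, and successively let $w_t$ be the point of $[w_{2t}-3t,\,w_{2t}+3t]$ nearest to $z_t$. The last $w_t$ is the $j$-th coordinate of $T_k$.

As long as no mistake has occurred, $w_t=z_t$. If $t$ is the largest scale with $j\in F_{t,k}$, then $|w_{2t}-v_j|\le2t$, and the later steps have total length at most $6t$. Consequently

$$|e_k(j)|\le\frac8n+8\sum_tt\,\mathbf 1_{F_{t,k}}(j).\tag{2.3}$$

We have $\sum_tt\sqrt{b_t}\le K\sqrt{Ln}$ and $2^k\le2n$. So (2.2) and (2.3) give $2^kE|e_k|^2\le KLn$, which proves the first inequality of (2.1).

For the second, let $u$ be a unit vector. Let $u^*$ be the decreasing rearrangement of the numbers $|u_j|$, regarded as a step function on $(0,\infty)$, and put $U(x)=\int_0^xu^*$. By (2.3)

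$$|\langle e_k,u\rangle|\le\frac8{\sqrt n}+8\sum_tt\,U(\#F_{t,k}).$$

The function $U$ is increasing and concave, so $U(x)\le(1+x/b)U(b)$ for all $b>0$. Hence $\|U(\#F_{t,k})\|_2\le KU(b_t2^{-k})$ by (2.2). Hardy's inequality gives

$$\sum_k2^kU(b2^{-k})^2\le2b\int_0^\infty\frac{U(x)^2}{x^2}\,dx\le8b .$$

Now Minkowski's inequality yields

$$\Big(\sum_{k=0}^\kappa2^kE\langle e_k,u\rangle^2\Big)^{1/2}\le K+K\sum_tt\sqrt{b_t}\le K\sqrt{Ln}.$$

Since $|v|^2\le4n$, the lemma follows. $\square$

**Lemma 3.** *For all $n\ge2$*

$$E\sup_{M\in\mathcal M}|\varepsilon^TM\eta|\le KL^{3/2}n\log n .$$

*Proof.* We may assume that $n\ge4$. Replacing $\mathcal M$ by $\mathcal M'$ changes the supremum by at most $n$. Comparison with one fixed matrix and the symmetry of $\varepsilon$ show that

$$E\max_{M\in\mathcal M'}|\varepsilon^TM\eta|\le2E\max_{M\in\mathcal M'}\varepsilon^TM\eta+n .$$

So the absolute value may be dropped. Let $\mathcal A_i$ and $\Sigma_{i,v}$ be the objects of Lemma 2 for the $i$-th row, and put

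$$Q(\eta)=\sum_{i=1}^n\max_{v\in\mathcal A_i}\eta^T\Sigma_{i,v}\eta .$$

We claim that for every fixed $\eta$

$$E_\varepsilon\max_{M\in\mathcal M'}\varepsilon^TM\eta\le K\sqrt{\Lambda Q(\eta)}.\tag{2.4}$$

Fix $\eta$, let $M=M(\varepsilon)$ be a maximizing matrix, and put $\varphi=M\eta$. We have to bound $E\langle\varepsilon,\varphi\rangle$. All random variables in the proof of (2.4) take finitely many values. We write $H$ for entropy and $I$ for mutual information.

Let $Y_l$ be the pair consisting of $j_l$ and the $j_l$-th column of $M$. These pairs are i.i.d. given $\varepsilon$. Put

$$G_k=(Y_1,\dots,Y_{m_k}),\qquad G_k'=(Y_{m_k+1},\dots,Y_{2m_k}),\qquad I_k=I(G_k;G_k').$$

The number $g(m)=H(Y_1,\dots,Y_m)-m\log n$ is the conditional entropy of $m$ columns given their indices. Thus $0\le g(m)\le m\Lambda$. Since $I_k=2g(m_k)-g(m_{k+1})$, we get

$$\sum_{k=0}^\kappa2^{-k}I_k=2\sum_{k=0}^\kappa\Big(\frac{g(m_k)}{2^k}-\frac{g(m_{k+1})}{2^{k+1}}\Big)\le2g(5)\le10\Lambda.\tag{2.5}$$

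The sample $G_k$ contains the values of every row at $j_1,\dots,j_{m_k}$. Predict each row by the rule of Lemma 2, multiply the predicted matrix by $\eta$, and call the result $\Phi_k(G_k)$. Put $\Delta_k=\|\varphi-\Phi_k(G_k)\|_2$ and $\Delta_{-1}=\|\varphi\|_2$. The indices $j_l$ are independent of $M$. So, with $M_i$ denoting the $i$-th row,

$$\Delta_{-1}^2+\sum_{k=0}^\kappa2^k\Delta_k^2=E\sum_{i=1}^n\eta^T\Sigma_{i,M_i}\eta\le Q(\eta).\tag{2.6}$$

Next we construct approximations $V_0,\dots,V_\kappa$ of $\varphi$, conditionally independent given $\varepsilon$. To get $V_k$, first draw $G$ from the conditional law of $G_k$ given $\varepsilon$. Then, without looking at $\varepsilon$, draw $G''$ from the conditional law of $G_k'$ given $G_k=G$. Put $V_k=\Phi_k(G'')$.

The variables $\varepsilon,G,G''$ form a Markov chain, and $(G,G'')$ has the law of $(G_k,G_k')$. Hence the data processing inequality and the triangle inequality give

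$$I(\varepsilon;V_k)\le I_k,\qquad\|\varphi-V_k\|_2\le\Delta_k+\|\Phi_k(G_k)-\Phi_k(G_k')\|_2\le3\Delta_k.\tag{2.7}$$

Put $V_{-1}=0$ and $I_{-1}=0$. By conditional independence $I(\varepsilon;(V_k,V_{k-1}))\le I_k+I_{k-1}$.

Every random vector $V$ satisfies

$$E\langle\varepsilon,V\rangle\le\sqrt{2I(\varepsilon;V)}\,\|V\|_2.\tag{2.8}$$

Indeed, under the product of the two marginal laws, $\exp\{\theta\langle\varepsilon,V\rangle-\theta^2|V|^2/2\}$ has expectation at most 1. By Jensen's inequality the exponent has expectation at most $I(\varepsilon;V)$ under the joint law. Optimizing in $\theta>0$ gives (2.8).

Apply (2.8) to the differences $V_k-V_{k-1}$. Together with (2.7) this gives

$$E\langle\varepsilon,\varphi\rangle\le3\sum_{k=0}^\kappa\sqrt{2(I_k+I_{k-1})}\,(\Delta_k+\Delta_{k-1})+3\sqrt n\,\Delta_\kappa .$$

By the Schwarz inequality, (2.5) and (2.6), the sum is at most $K\sqrt{\Lambda Q(\eta)}$. The last term is at most $3\sqrt{Q(\eta)}$, because $2^\kappa\ge n$. This proves (2.4).

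It remains to average over $\eta$. Let $\Sigma$ be positive semidefinite with $\|\Sigma\|\le b$, and let $\gamma$ be an independent standard Gaussian vector. Then

$$Ee^{\eta^T\Sigma\eta/4b}=Ee^{\langle\gamma,\Sigma^{1/2}\eta\rangle/\sqrt{2b}}\le Ee^{\gamma^T\Sigma\gamma/4b}\le e^{\operatorname{tr}\Sigma/2b}.$$

Take $b=KLn$. By (2.1) and Jensen's inequality

$$E\max_{v\in\mathcal A_i}\eta^T\Sigma_{i,v}\eta\le4b\Lambda+2\max_{v\in\mathcal A_i}\operatorname{tr}\Sigma_{i,v}\le KL^2n\log n .$$

Thus $EQ(\eta)\le KL^2n^2\log n$, and the lemma follows from (2.4). $\square$

## 3. Proof of Theorem 1

Put $\lambda=L^{3/2}\log n$. For a class $\mathcal M$ of functions on $[n]^j$, which we call arrays, and for independent random signs $\varepsilon_i^r$, let

$$Z=n^{-j/2}\sup_{M\in\mathcal M}\Big|\sum_{i_1,\dots,i_j}M_{i_1\dots i_j}\varepsilon^1_{i_1}\cdots\varepsilon^j_{i_j}\Big|.$$

Let $z_j(p)$ be the supremum of $\|Z\|_p$ over all classes with dense sections with exponent $L$, and let $z_0(p)=1$. Then

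$$z_1(1)\le K\sqrt\lambda,\qquad z_j(1)\le K\lambda n^{j/2-1}\quad\text{for }j\ge2.\tag{3.1}$$

The first bound follows from Hoeffding's inequality applied on an $n^{-1/2}$-net. For the second, fix the last $j-2$ indices, apply Lemma 3, and add up the $n^{j-2}$ bounds.

To get higher moments we use the inequality $\|\sum_ld_l\|_p^2\le(p-1)\sum_l\|d_l\|_p^2$, valid for martingale differences $d_l$ and $p\ge2$ (see [ri]). Reveal the $jn$ signs one by one. The $l$-th martingale difference of $Z$ is a conditional expectation of $(Z-Z^{(l)})/2$, where $Z^{(l)}$ is obtained by reversing the $l$-th sign. The variable $|Z-Z^{(l)}|/2$ is at most $n^{-1/2}$ times a supremum of the same kind of order $j-1$, in which one index of the arrays is fixed. Therefore

$$z_j(p)\le z_j(1)+\sqrt{jp}\;z_{j-1}(p).\tag{3.2}$$

Relations (3.1) and (3.2) give $z_1(p)\le K(\sqrt\lambda+\sqrt p)$ and $z_2(p)\le K(\lambda+p)$. If $p\le n$, induction on $j$ yields

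$$z_j(p)\le K_s\big(p^{s/2}+\lambda n^{s/2-1}\big),\qquad0\le j\le s.\tag{3.3}$$

If $p>n$, then (3.3) follows from the trivial bound $Z\le n^{j/2}$.

We turn to the integrals. With $\nu_i=\delta_{\xi_i}-\mu$ we have

$$J_n(h)=n^{-s/2}\sum_{i_1,\dots,i_s}\int h\,d(\nu_{i_1}\times\dots\times\nu_{i_s}).$$

Group the terms according to which indices coincide. Consider a pattern in which $j$ indices occur once and $q$ indices occur more than once, so that $j+2q\le s$. There are at most $n^q$ choices of the repeated indices. Fix one choice, and condition on the corresponding sample points.

The $s-j$ variables belonging to the repeated indices are then integrated with respect to a fixed signed measure of total variation at most $2^s$. By Minkowski's inequality it is enough to bound, uniformly in $y\in X^{s-j}$, the quantity

$$\Big\|\sup_{h\in\mathcal H}\Big|\sum\nolimits'\int h(\cdot,y)\,d(\nu_{i_1}\times\dots\times\nu_{i_j})\Big|\Big\|_p.\tag{3.4}$$

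Here the sum runs over distinct indices which differ from the fixed ones.

We apply the decoupling inequality ([dg], Theorem 3.1.1). It bounds the $L_p$ norm of a Banach space valued sum $\sum F_{i_1\dots i_j}(\xi_{i_1},\dots,\xi_{i_j})$ over distinct indices by $K_j$ times that of $\sum F_{i_1\dots i_j}(\xi^1_{i_1},\dots,\xi^j_{i_j})$, where $\xi^1,\dots,\xi^j$ are independent copies of the sample. After this we symmetrize in each copy in turn. At the cost of a factor $2^j$, this replaces $\delta_{\xi_i^r}-\mu$ by $\varepsilon_i^r\delta_{\xi_i^r}$.

Given the sample points, we arrive at the arrays with entries $h(\xi^1_{i_1},\dots,\xi^j_{i_j},y)$ on the index set of the sum and zero elsewhere. They have dense sections with exponent $L$. Indeed, a measure on $[n]$ can be carried over to the sample points, and multiplication by a fixed indicator does not increase distances. Hence (3.4) is at most $K_sn^{j/2}z_j(p)$.

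Since $n^{q+j/2}\le n^{s/2}$, relation (3.3) gives

$$\Big\|\sup_{h\in\mathcal H}|J_n(h)|\Big\|_p\le K_s\big(p^{s/2}+\lambda n^{s/2-1}\big),\qquad p\ge2.\tag{3.5}$$

By Markov's inequality the supremum reaches $e$ times the right-hand side with probability at most $e^{-p}$. Choose $p=(x/eK_s)^{2/s}$. If this number is at least 2, we obtain (1.2). Otherwise (1.2) is trivial with $C_s=e^2$. This completes the proof of Theorem 1. $\square$

*Proof of the Corollary.* Expand the product $(\mu+n^{-1/2}\mu_n)^s$. Then $R_n(h)$ is a sum of terms $n^{-j/2}\int J_n(h(\cdot,y))\,\mu^{s-j}(dy)$, one for each choice of $j\ge2$ coordinates. For $2\le p\le n$, relation (3.5) and Minkowski's inequality give

$$\Big\|n\sup_{h\in\mathcal H}|R_n(h)|\Big\|_p\le K_s\sum_{j=2}^sn^{1-j/2}\big(p^{j/2}+\lambda n^{j/2-1}\big)\le K_s(p+\lambda).$$

For $p>n$ the final bound holds because $|R_n(h)|\le K_s$. Markov's inequality yields (1.3). $\square$

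## 4. Proof of Theorems 2, 3 and 4

*Proof of Theorem 2.* (i) By Haussler's bound [ha], the indicators of a class of Vapnik–Červonenkis dimension at most $d$ have a $\delta$-net in $L_2(\nu)$ with at most

$$e(d+1)(2e/\delta^2)^d\le(2/\delta)^{4(d+1)}$$

elements. Multiplication by $f$ does not increase distances. So Theorem 1 and its Corollary apply.

(ii) After renumbering the coordinates we can find a point $y=(y_2,\dots,y_s)$ and a set $S$ of $2n$ points such that $\mathcal C$ shatters $S\times\{y\}$. We may assume that $S$ is disjoint from $Y=\{y_2,\dots,y_s\}$. Let $f$ be the indicator of $S\times\{y\}$. Let $\mu$ be the average of $s$ measures: the uniform distribution on $S$, and $\delta_{y_2},\dots,\delta_{y_s}$.

Let $A$ consist of the points of $S$ missed by the sample. Then $\bar\mu_n(A)=0$ and $\mu(A)\ge1/(2s)$. For some $C\in\mathcal C$ the function $f\mathbf 1_C$ is the indicator of $A\times\{y\}$. Put $\Pi=\prod_{r=2}^s\mu(\{y_r\})\ge s^{1-s}$. The definition of $R_n$ gives

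$$R_n(f\mathbf 1_C)=-\frac{\mu(A)\Pi}{\sqrt n}\sum_{r=2}^s\frac{\mu_n(\{y_r\})}{\mu(\{y_r\})}=-\frac{s\,\mu(A)\,\Pi}{\sqrt n}\,\mu_n(Y).$$

The variable $\mu_n(Y)$ has second moment $(s-1)/s^2$ and a bounded fourth moment. Hence $E|\mu_n(Y)|\ge c_s$, and (ii) follows. $\square$

*Proof of Theorem 3.* Let $n$ be large, and put $k=\lfloor\frac d{20}\log n\rfloor$. Choose $2n5^k$ subsets of $[2n]$ of size $k$, independently and uniformly.

One such subset lies in a given set of size at least $n/2$ with probability at least $5^{-k}$. So the probability that some set of size at least $n/2$ contains none of them is at most $4^ne^{-2n}$. The probability that two of them have $d$ common points is at most

$$4n^225^k(k^2/n)^d\le4k^{2d}n^{2-5d/6}.$$

Both bounds tend to zero. Hence there is a family $\mathcal A$ of $k$-element sets such that every set of size at least $n/2$ contains a member, and any two members have fewer than $d$ common points. By the last property $\mathcal A\cup\{\emptyset\}$ shatters no $d+1$ points.

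Put $q=\lceil n/2k\rceil$. For every sequence $A_1,\dots,A_q$ of disjoint members of $\mathcal A$ form the set

$$\bigcup_{a_1+\dots+a_s\equiv0\ (\mathrm{mod}\ q)}A_{a_1}\times\dots\times A_{a_s}.$$

Each of its sections is empty or belongs to $\mathcal A$. It has $q^{s-1}k^s\ge(n/2)^{s-1}k$ points, and at most a proportion $2s^2/n$ of them lie on the diagonals. Delete the diagonals, and call the resulting class $\mathcal C_n$. Then $d(\mathcal C_n)\le d$.

Let $\mu$ be uniform on $[2n]$. At least $n$ points are missed by the sample, and each of them has $\mu_n$ measure $-1/(2\sqrt n)$. Since $(q-1)k<n/2$, we can choose $A_1,\dots,A_q$ successively among these points. The corresponding set $C$ satisfies

$$|J_n(\mathbf 1_C)|=(2\sqrt n)^{-s}\,\#C\ge4^{-s}k\,n^{s/2-1}.$$

Finally, place the ground sets belonging to different $n$ in disjoint parts of $\mathbb N$, and put $\mathcal C=\bigcup_n\mathcal C_n$. A line parallel to an axis meets sets of at most one class $\mathcal C_n$, so $d(\mathcal C)\le d$. $\square$

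*Proof of Theorem 4.* In this proof $K$ may depend on $s$ and $L$, and $\|a\|_*$ is the root mean square of the entries of an array $a$.

We repeat the argument of Section 3. The classes of arrays of order $j<s$ which appear there are now dense. Those of order $s$ become dense when one index is fixed. It is enough to show that $EZ\le K$ for classes of both kinds. Then (3.2) gives (3.5) with $Kp^{s/2}$ on the right-hand side, and (1.1) follows.

Consider first a dense class of arrays of order $j$, and put $W(a)=n^{-j/2}\sum a_{i_1\dots i_j}\varepsilon^1_{i_1}\cdots\varepsilon^j_{i_j}$. Bonami's inequality (see [dg], Section 3.2) states that $\|W(a)\|_p\le p^{j/2}\|a\|_*$ for $p\ge2$. Let $\mathcal N_k$ be a $2^{-k}$-net with at most $2^{(k+1)L}$ elements. Let $W_k$ be the maximum of $|W(a-a')|$ over $a,a'\in\mathcal N_k\cup\mathcal N_{k+1}$ with $\|a-a'\|_*\le4\cdot2^{-k}$. Then $\|W_k\|_8\le K(k+1)^{j/2}2^{-k}$. With $B=K\sum_{k\ge0}2^{3k/4}W_k$, chaining gives for all $a,a'$ of the class

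$$|W(a)-W(a')|\le B\|a-a'\|_*^{3/4},\qquad EB^8\le K.\tag{4.1}$$

In particular $EZ\le K$.

Now let $\mathcal M$ be a class of the second kind, and let $M_i$ denote the array $M$ with its first index fixed at $i$. We claim that the covering numbers of $\mathcal M$ in the norm $\|\cdot\|_*$ satisfy

$$\log N(\delta)\le K\delta^{-1}\log^2(2/\delta),\qquad0<\delta\le1.\tag{4.2}$$

Put $\tau=\delta^3$ and $m=\lceil\delta^{-1}\log(2\delta^{-2}(2/\tau)^{2L})\rceil$, so that $m\tau^2\le K\delta^4$. For each $i$ fix a $\tau$-net of the arrays $M_i$ with at most $(2/\tau)^L$ elements. Let $\tilde M$ be obtained by replacing every $M_i$ by the nearest element of its net.

Select at random $m$ values of the second index and $m$ values of the third. For an array $D$, let $\rho(D)^2$ be the sum of the squared norms of the $2m$ subarrays so selected. Then $E\rho(M-\tilde M)^2\le2m\tau^2$.

Let $b$ be a difference of two elements of the $i$-th net. Call a value of the second or third index *heavy* for $b$ if the corresponding subarray of $b$ has norm greater than $\delta$. Call $i$ *bad* if, for some $b$ and one of these two indices, the heavy values have proportion greater than $\delta$ but none of them is selected. This has probability at most $2(2/\tau)^{2L}e^{-\delta m}\le\delta^2$.

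Let $\mathcal P\subset\mathcal M$ be a finite set with more than $2(2/\tau)^{2mL}$ elements. By Markov's inequality there is a selection for which the bad $i$ have proportion at most $3\delta^2$, and $\rho(M-\tilde M)^2\le12m\tau^2$ for at least half of $\mathcal P$. By the pigeonhole principle two arrays $M,M'$ of this half are within $2\tau$ of each other on each selected subarray.

Hence $D=\tilde M-\tilde M'$ satisfies $\rho(D)^2\le K\delta^4$. So those $i$ for which $D_i$ has a selected heavy value have proportion at most $K\delta^2$. For every other $i$ which is not bad, the heavy values of both indices have proportion at most $\delta$. Splitting the entries according to whether the second index is not heavy, the third is not heavy, or both are heavy, we get

$$\|D_i\|_*^2\le\delta^2+\delta^2+4\delta^2 .$$

Therefore $\|M-M'\|_*\le K\delta$. This bounds the size of separated subsets of $\mathcal M$, and (4.2) follows.

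Finally, condition on the signs $\varepsilon^2,\dots,\varepsilon^s$. Then $Z=\sup_M|n^{-1/2}\sum_i\varepsilon_i^1W(M_i)|$. Let $B_i$ be the variable of (4.1) for the arrays $M_i$, and put $\bar B=(n^{-1}\sum_iB_i^8)^{1/8}$. By Hölder's inequality

$$\Big(\frac1n\sum_i\big(W(M_i)-W(M_i')\big)^2\Big)^{1/2}\le\bar B\,\|M-M'\|_*^{3/4}.$$

Dudley's entropy bound for subgaussian processes and (4.2) now give

$$EZ\le1+K\,E\bar B\int_0^2\sqrt{\log N(t^{4/3})}\,dt\le K .$$

This completes the proof of Theorem 4. $\square$

## References

[aav] Asadi, A.R., Abbe, E. and Verdú, S. (2018) Chaining mutual information and tightening generalization bounds, arXiv:1806.03803.

[ag] Arcones, M.A. and Giné, E. (1993) Limit theorems for $U$-processes, *Annals of Probability*, **21**, 1494–1542.

[bl] Bartlett, P.L. and Long, P.M. (1998) Prediction, learning, uniform convergence, and scale-sensitive dimensions, *Journal of Computer and System Sciences*, **56**, 174–190.

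[cm] Coregliano, L.N. and Malliaris, M. (2024) High-arity PAC learning via exchangeability, arXiv:2402.14294.

[dg] de la Peña, V.H. and Giné, E. (1999) *Decoupling: From Dependence to Independence*, Springer, New York.

[ha] Haussler, D. (1995) Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, *Journal of Combinatorial Theory, Series A*, **69**, 217–232.

[hlw] Haussler, D., Littlestone, N. and Warmuth, M.K. (1994) Predicting $\{0,1\}$-functions on randomly drawn points, *Information and Computation*, **115**, 248–292.

[hms] Holzman, R., Moran, S. and Shlimovich, A. (2026) Uniform laws of large numbers in product spaces, arXiv:2603.24493.

[lm] Livni, R. and Mansour, Y. (2019) Graph-based discriminators: sample complexity and expressiveness, arXiv:1906.00264.

[m1] Major, P. (1988) On the tail behaviour of the distribution function of multiple stochastic integrals, *Probability Theory and Related Fields*, **78**, 419–435.

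[m2] Major, P. (2006) An estimate on the supremum of a nice class of stochastic integrals and $U$-statistics, *Probability Theory and Related Fields*, **134**, 489–537.

[mr] Major, P. and Rejtő, L. On the tail behavior of the distribution function of multiple stochastic integrals in separable metric spaces, (manuscript).

[my] Minsker, S. and Yao, S. (2026) Deviation inequalities for $U$-processes of growing order, with applications to half-space depth, arXiv:2608.12056.

[np] Nolan, D. and Pollard, D. (1987) $U$-processes: rates of convergence, *Annals of Statistics*, **15**, 780–799.

[ri] Rio, E. (2009) Moment inequalities for sums of dependent random variables under projective conditions, *Journal of Theoretical Probability*, **22**, 146–163.

[rz] Russo, D. and Zou, J. (2016) Controlling bias in adaptive data analysis using information theory, *Proceedings of Machine Learning Research*, **51**, 1232–1240.

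[ztl] Zhou, R., Tian, C. and Liu, T. (2022) Stochastic chaining and strengthened information-theoretic generalization bounds, arXiv:2201.12192.
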